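# Sharp growth exponents for the preference factor in coordinate descent with identification: semialgebraic and analytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Active BCDM of Lopes, Santos and Silva draws the coordinates lying within $\|h(x)\|^\alpha$ of a bound less often than the others, by a constant preference factor. Here $h(x)$ is the vector of coordinate steps and $0<\alpha<1$. We determine for which exponents $a$ this factor may grow like $k^a$ with the iteration counter. We take $\alpha$ rational and consider possibly nonconvex problems with a bounded level set, a semialgebraic or analytic smooth part, and a separable convex piecewise linear part. On this class, almost sure convergence of the iterates is guaranteed exactly when $a<2\alpha/(1+\alpha)$. Almost sure stationarity of all accumulation points is guaranteed exactly when $a\le(1+\alpha)/2$. For arbitrary selection rules with probabilities of order at least $k^{-a}$, the stationarity threshold is $1/2$. The guarantees follow from a Łojasiewicz-type inequality in which the identification function fixes the decisive exponent. Explicit examples in four variables show that they are sharp.

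**Key words:** Coordinate descent, active-set identification, vanishing probabilities, Łojasiewicz inequality, lower bounds.

**AMS Classification:** 90C26, 90C30, 65K05, 32B20

## 1 Introduction

When a bound-constrained or $\ell_1$-regularized problem has a sparse solution, uniform coordinate sampling spends most iterations on variables that no longer move. Lopes, Santos and Silva [12] reduce this waste with an identification function in the sense of Facchinei, Fischer and Kanzow [10]. Their block coordinate descent method, Active BCDM, may declare a variable active when it is within $\|h(x)\|^\alpha$ of a bound. Every other variable is then drawn $\delta$ times as often. Since $\delta$ is constant, the probabilities are bounded away from zero, which is the hypothesis of their stationarity theorem [12, Theorem 1]. For the same reason, a fixed share of the iterations goes to the active variables forever.

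A positive lower bound on the probabilities is usual in the nonconvex theory, whether the distribution is fixed [7, 14] or varies in time [11]. Deterministic convergence results based on the Łojasiewicz inequality similarly use an angle condition [1] or bounded gaps between updates [6, 18]. Growing gaps have long been allowed for certain convex problems [17]. Active BCDM itself was extended to parallel updates in [13]. We know of no earlier determination of how fast its probabilities may vanish.

We answer this question for a factor $\delta_k=O(k^a)$ and rational $\alpha$. The smooth part of the objective is semialgebraic or analytic, the nonsmooth part is separable, convex and piecewise linear, and the level set is bounded. There are two thresholds,
$$\frac{2\alpha}{1+\alpha}\qquad\text{and}\qquad\frac{1+\alpha}{2},$$
the harmonic and arithmetic means of $1$ and $\alpha$. For $a$ strictly below the first, the iterates converge almost surely. For $a$ up to and including the second, their accumulation points are almost surely stationary. Neither range can be enlarged. With the value $\alpha=0.99$ used in [12], stationarity is therefore guaranteed for $\delta_k=\lceil k^{0.995}\rceil$ and for no larger power. The guarantees require no convexity of the smooth part, isolated solutions or strict complementarity, and the estimated active set need not be correct.

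The positive results rest on a coordinatewise variant of the Bochnak–Łojasiewicz inequality [3]. In the nonsmooth Łojasiewicz inequality [4] the exponent depends on the problem, whereas the exponent that matters here depends only on $\alpha$. We pass from rates to stationarity by a classical argument about excursions, as in [2]. The examples are relaxation oscillators in the spirit of van der Pol [15], with the identification function as the switch. The nonconvergence examples for coordinate descent of Powell [16] and of Bolte and Pauwels [5] use exact minimization. Ours use coordinate gradient steps, and the iterates converge on the same problems when $\delta$ is constant.

Section 2 gives the setting, and Section 3 states the method and a counting lemma. Section 4 proves the inequality, from which Section 5 derives the guarantees. Section 6 constructs the examples, and Section 7 discusses the scope of the results.

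## 2 Background

Consider the problem
$$\min\ F(x)=f(x)+\sum_{i=1}^n\psi_i(x_i)\quad\text{s.t.}\quad x\in\mathcal X=\{x\mid l\le x\le u\},\tag{1}$$
with possibly infinite bounds and a starting point $x^1\in\mathcal X$. Blocks are single coordinates, except in Remark 1.

**Assumption 1.**

(i) *The function $f$ is of class $C^1$ and is semialgebraic or real analytic. Each $\nabla_if$ is Lipschitz with constant $L_i>0$ on the segments of $\mathcal X$ parallel to the coordinate vector $e_i$.*

(ii) *Each $\psi_i:\mathbb R\to\mathbb R$ is convex and piecewise linear, with finitely many pieces.*

(iii) *The set $\mathcal L=\{x\in\mathcal X\mid F(x)\le F(x^1)\}$ is bounded.*

Lasso and $\ell_1$-regularized logistic regression satisfy this assumption.

For $x\in\mathcal X$, let $h_i(x)$ be the minimizer and $-D_i(x)$ the optimal value of
$$\min_{l_i\le x_i+s\le u_i}\ \nabla_if(x)s+\frac{L_i}{2}s^2+\psi_i(x_i+s)-\psi_i(x_i).\tag{2}$$
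Both are continuous in $x$. The descent lemma and the strong convexity of (2) give
$$F(x+h_i(x)e_i)\le F(x)-D_i(x),\qquad D_i(x)\ge\frac{L_i}{2}h_i(x)^2.\tag{3}$$
Put $D(x)=\max_iD_i(x)$. A point is stationary if and only if $h(x)=0$ [12, Lemma 2], or equivalently $D(x)=0$.

Let $E_i$ be the set of finite bounds of the $i$-th variable. The estimate of the active set is
$$\mathcal C(x)=\{i\mid \operatorname{dist}(x_i,E_i)\le\|h(x)\|^\alpha\},$$
where the norm is Euclidean and $\alpha\in(0,1)$ is a fixed rational number. Our proofs use only that $E_i$ is finite, so the kinks of $\psi_i$ may be added to it.

*Definable* will mean definable in the structure $\mathbb R_{\rm an}$. This structure contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes, and it is closed under first-order definitions. Hence $F$, $h$, $D_i$ and $\mathcal C$ are definable on $\mathcal L$. We use three standard facts [8, 9].

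- **(D1)** A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** A definable function $g(r)$ of $r>0$ either vanishes for all small $r$, or is $C^1$ for small $r$ and satisfies $g(r)\sim Ar^q$ and $rg'(r)/g(r)\to q$ as $r\downarrow0$, for some $A\ne0$ and $q\in\mathbb Q$.

## 3 The method

The following is Algorithm 2 of [12], with a prescribed sequence $\delta_k\ge1$ in place of the constant $\delta_{DP}$ and with no stopping test.

> **Algorithm 1** (Active BCDM with a variable preference factor)
>
> The iterations $k=1,2,\dots$ are grouped into cycles whose lengths lie between $1$ and a constant $\bar c$.
>
> 1. If a cycle starts at $k$, choose its length and a set $\mathcal J\subset\mathcal C(x^k)$ as functions of the past. Let $\mathcal I$ be the complement of $\mathcal J$. The first cycle has $\mathcal J=\emptyset$.
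> 2. Draw $i_k$, giving probability $\delta_k/(\delta_k|\mathcal I|+|\mathcal J|)$ to each index in $\mathcal I$ and $1/(\delta_k|\mathcal I|+|\mathcal J|)$ to each index in $\mathcal J$.
> 3. Set $x^{k+1}=x^k+h_{i_k}(x^k)e_{i_k}$.

The *full rule* takes $\mathcal J=\mathcal C(x^k)$ in every cycle after the first. It is the variant called `BCDM+IF` in [12].

Each index has probability at least $1/(n\delta_k)$, and each index in $\mathcal I$ has probability at least $1/n$. By (3), the iterates stay in $\mathcal L$ and $F(x^k)$ decreases to a random limit $F_\infty$.

We control the number of draws by a standard Chernoff bound.

**Lemma 1.** *Let $X_j\in\{0,1\}$ be determined by the first $j$ iterations, and let $\pi_j$ be its conditional mean before the $j$-th draw. Given $\Lambda>0$, with probability at least $1-2e^{-\Lambda}$ we have, for all $1\le k<\ell$,*
$$\frac12\sum_{j=k}^{\ell-1}\pi_j-\Lambda-3\log\ell\ \le\ \sum_{j=k}^{\ell-1}X_j\ \le\ 2\sum_{j=k}^{\ell-1}\pi_j+\Lambda+3\log\ell.$$
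*In particular, these inequalities hold almost surely for some finite random $\Lambda$.*

*Proof.* The conditional means of $e^{X_j-2\pi_j}$ and $e^{\pi_j/2-X_j}$ are at most one. By Markov's inequality, each bound fails for a given pair $(k,\ell)$ with probability at most $e^{-\Lambda}\ell^{-3}$. Sum over the pairs, using $\sum_{\ell\ge2}\ell^{-2}<1$. □

## 4 A Łojasiewicz inequality for the identification function

The next result says that when the coordinates outside $\mathcal C(x)$ offer little decrease, some coordinate offers a decrease whose exponent is independent of the problem.

**Proposition 1.** *Let Assumption 1 hold and let $\bar F\in\mathbb R$. There are $\gamma,r_0>0$ and $\sigma\in(0,1)$ such that every $x\in\mathcal L$ with $r=F(x)-\bar F\in(0,r_0)$ satisfies at least one of the following:*

(i) *$D_i(x)\ge r^{2-\sigma}$ for some $i\notin\mathcal C(x)$;*

(ii) *$D_i(x)\ge\gamma r^{2/(1+\alpha)}$ for some $i$.*

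*Proof.* Let $D_*(x)=\max_{i\notin\mathcal C(x)}D_i(x)$, with value zero if there is no such index. For a constant $\gamma$ fixed below, set
$$\mathcal B_r=\{x\in\mathcal L\mid F(x)=\bar F+r,\ D(x)<\gamma r^{2/(1+\alpha)}\}.$$
If $\mathcal B_r$ is empty for all small $r>0$, we are done. Otherwise it is nonempty for all small $r>0$, by (D1). Put $\mu(r)=\inf_{\mathcal B_r}D_*$. It suffices to show that $\mu(r)/r^2\to\infty$, because (D3) then gives $\mu(r)\ge r^{2-\sigma}$ for some $\sigma\in(0,1)$ and all small $r$.

By (D2), choose a definable curve $x(r)\in\mathcal B_r$ with $D_*(x(r))\le\mu(r)+r^2$. It is bounded, so it has a limit $\bar x$ as $r\downarrow0$. For small $r$ the set $\mathcal C(x(r))$ is constant, and each $d_i=|x_i(r)-\bar x_i|$ is either zero or asymptotic to $A_ir^{q_i}$ with $A_i,q_i>0$. We consider only the coordinates of the second kind.

For small $r$, the interval $[x_i-d_i,x_i+d_i]$ lies in $[l_i,u_i]$ and $\psi_i$ is affine on it, since it is a short interval with endpoint $\bar x_i$. Thus $g_i=\nabla_if(x)+\psi_i'(x_i)$ is defined and bounded. Differentiating $F(x(r))=\bar F+r$ gives $1=\sum_ig_ix_i'(r)$. The terms with $q_i>1$ tend to zero, and the others have $r|x_i'(r)|\le(1+o(1))d_i$. Hence, for small $r$,
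$$r\le2\sum_i|g_i|d_i.\tag{4}$$
A step of length $\min\{d_i,|g_i|/L_i\}$ in the direction of $-g_i$ is feasible in (2). It shows that $D_i\ge\frac12\min\{|g_i|d_i,\ g_i^2/L_i\}$, and so
$$|g_i|d_i\le2D_i+d_i\sqrt{2L_iD_i}.\tag{5}$$

By (3), $\|h\|^2\le KD$ with $K=\sum_{i=1}^n2/L_i$, and $D\to0$ along the curve. If $i\in\mathcal C(x(r))$, it follows that $\bar x_i\in E_i$ and that $\bar x_i$ is the point of $E_i$ nearest to $x_i(r)$. Therefore $d_i\le\|h\|^\alpha\le(KD)^{\alpha/2}$. For the remaining coordinates we use only $d_i\to0$. Now (4) and (5) yield
$$r\le4nD+K_1D^{(1+\alpha)/2}+o(1)\sqrt{D_*},$$
where $K_1$ depends only on $n$, $\alpha$ and the $L_i$.

Fix $\gamma$ by $K_1\gamma^{(1+\alpha)/2}=1/2$. On $\mathcal B_r$ the first term is $o(r)$ and the second is at most $r/2$. Hence $D_*(x(r))/r^2\to\infty$, and so $\mu(r)/r^2\to\infty$. □

## 5 Convergence with a growing preference factor

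For $0\le a<1$ define
$$b=\frac{(1-a)(1+\alpha)}{1-\alpha}.$$
The two thresholds arise from the equivalences
$$b>1\iff a<\frac{2\alpha}{1+\alpha},\qquad\quad b\ge a\iff a\le\frac{1+\alpha}{2}.\tag{6}$$

**Theorem 1.** *Let Assumption 1 hold, and run Algorithm 1 with $\delta_k=O(k^a)$, where $0\le a<1$. The following hold almost surely.*

(i) *$F(x^k)-F_\infty$ is $O(k^{-b})$ if $b\le1$, and $o(1/k)$ if $b>1$.*

(ii) *If $a\le(1+\alpha)/2$, every accumulation point of $\{x^k\}$ is stationary.*

(iii) *If $a<2\alpha/(1+\alpha)$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $\{x^k\}$ converges to a stationary point.*

*Proof.* The conditional expected decrease at iteration $k$ is at least $D(x^k)/(n\delta_k)$. Since $F$ is bounded below on $\mathcal L$, almost surely
$$\sum_kk^{-a}D(x^k)<\infty.\tag{7}$$
Thus $\liminf D(x^k)=0$, and by compactness $F_\infty$ is the value of $F$ at a stationary point in $\mathcal L$. By Proposition 1, each such value is the left endpoint of an interval containing no other, so there are only countably many. We may therefore fix one value $\bar F$ and argue on the event $F_\infty=\bar F$. Write $r_k=F(x^k)-\bar F$ and $b'=\min\{b,1/(1-\sigma)\}$.

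We claim that $r_k=O(k^{-b'})$, which gives (i). We may assume that $r_k>0$ for all $k$. Say that a cycle start $j$ with $0<r_j<r_0$ has *type 1* if alternative (i) of Proposition 1 holds at $x^j$, and *type 2* otherwise. Call it *successful* if $i_j$ is the smallest index witnessing the corresponding alternative. The conditional probability of success is at least $1/n$ for type 1, because $\mathcal J\subset\mathcal C(x^j)$. For type 2 it is at least $1/(n\delta_j)$.

The interval $[k,2k)$ contains at least $k/\bar c-1$ cycle starts, and for large $k$ at least half of them have the same type. By Lemma 1, almost surely, for all large $k$ it contains at least $c_1k$ successes of type 1 or at least $c_1k^{1-a}$ of type 2, with $c_1>0$ fixed. Since $r_j\ge r_{2k}$ on this interval, there is $c_2>0$ with
$$r_k\ge c_2\,r_{2k}\min\Big\{k\,r_{2k}^{1-\sigma},\ k^{1-a}r_{2k}^{(1-\alpha)/(1+\alpha)}\Big\}.$$
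If $(2k)^{b'}r_{2k}$ exceeds a sufficiently large constant $K_2$, the minimum is at least $2^{b'}/c_2$. Consequently
$$(2k)^{b'}r_{2k}\le\max\{K_2,\ k^{b'}r_k\}$$
for all large $k$. The claim follows along the powers of two, and then for all $k$ by monotonicity.

Next, (3) and the Cauchy–Schwarz inequality give
$$\sum_{j=k}^{\ell-1}\|x^{j+1}-x^j\|\le\Big(\frac{2(\ell-k)r_k}{\min_iL_i}\Big)^{1/2}.\tag{8}$$

In case (ii) we have $r_k=O(k^{-a})$, by (6). Suppose that an accumulation point $\bar x$ is not stationary. Choose $\eta,R>0$ such that $D\ge\eta$ at all feasible points within $2R$ of $\bar x$. By (8), there is $\tau\in(0,1)$ such that $\|x^\ell-x^k\|\le R$ whenever $k\le\ell\le k+\tau k^a$. Each of the infinitely many $k$ with $\|x^k-\bar x\|\le R$ therefore starts a stretch of the series (7) whose sum is at least $\eta\tau k^a(2k)^{-a}=2^{-a}\eta\tau$. This contradicts its convergence.

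In case (iii) we have $b'>1$. Summing (8) over $k=2^m$, $\ell=2^{m+1}$ shows that the length is finite. The limit is stationary by (ii). □

**Remark 1.** The proof also covers larger blocks under the block Lipschitz condition of [12], if the scaling matrices are diagonal and $\psi$ is as in Assumption 1. A block step then consists of the steps (2), with the diagonal entries absorbed into the $L_i$, and it lowers $F$ by at least the sum of their $D_i$. A block containing a coordinate outside $\mathcal C(x)$ is never declared active.

**Remark 2.** The variant `BCDM+ST` of [12] puts an index in $\mathcal J$ only if its step vanishes at the start of the cycle. For this variant, conclusion (iii) holds for every sequence $\delta_k\ge1$. Indeed, at a cycle start with $D>0$, an index attaining $D$ lies in $\mathcal I$. Hence $D$ is almost surely summable over the cycle starts, which replaces (7). After reducing $\sigma$ and $r_0$, Proposition 1 gives $D\ge r^{2-\sigma}$. Every cycle start can then be treated as type 1, so $b'=1/(1-\sigma)>1$.

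## 6 Examples

Throughout this section we use the full rule with
$$\delta_k=\lceil k^a\rceil,\qquad\frac{2\alpha}{1+\alpha}\le a<1.$$
Thus $1-a<b\le1$. Put $p=1+1/\alpha>2$, so that $(p-1)\alpha=1$ and $b=(1-a)p/(p-2)$.

### 6.1 The problem

The variables are $x=(y,w,z,v)$, and we use these letters for their indices as well. The parameters are chosen in the following order: $N$ large, $M$ large, $\rho$ small, and an integer $k_0$ large. Write
$$\zeta=N^2z,\qquad\xi=\frac w\zeta-10,\qquad H(y,\xi)=60+\frac{\xi^3}{3}-y\xi+y-\frac{y^3}{3}.$$
Let $\kappa=1$ if $a>(1+\alpha)/2$, and $\kappa=0$ otherwise. We take $\psi=0$ and minimize
$$f(x)=\frac{w^p}{p}+\zeta^pH\big(y,\chi(\xi)\big)+\kappa v\Big(\big(y-\tfrac12\big)^2-\tfrac1{16}\Big)\tag{9}$$
subject to $|y|\le3$ and $0\le w,\zeta,v\le\rho$.

If $1/\alpha$ is an integer, $\chi$ is the identity. Then $p\ge3$ and $f$ is a polynomial. Otherwise $\chi$ is a piecewise polynomial $C^2$ function equal to the identity on $[-2,2]$ and to zero outside $[-3,3]$. In that case the middle term is zero at $\zeta=0$, and we extend $f$ evenly in $w$ and in $z$.

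The first two terms of (9) are $C^2$ away from $w=\zeta=0$ and homogeneous of degree $p>2$ in $(w,\zeta)$. Hence $f$ is semialgebraic and $C^2$, and its pure second derivatives tend to zero uniformly on the box as $\rho\to0$. For small $\rho$, Assumption 1 therefore holds with
$$L_y=M^{-1}N^{-p/(p-2)},\qquad L_w=L_v=1,\qquad L_z=N^3.$$

Set $\nu=N\zeta^{p-2}$. The starting point is given by $y=\xi=-1$, $v=0$ and $\nu=k_0^{a-1}$. We follow the iterates in the region
$$\mathcal R=\{x\mid |y|\le2,\ |\xi|\le2,\ v=0,\ 0<\nu\le k_0^{a-1}\}.$$
From now on, the positive constants $c,C$ and those implied by $\asymp$ depend only on $a$ and $\alpha$. A term $o(1)$ tends to zero as $k_0\to\infty$, uniformly over the iterations, with the other parameters fixed.

Define
$$V=\xi-1+y^2,\qquad P=(10+\xi)^{p-1}+\xi^2-y,\qquad Q=pH-(10+\xi)(\xi^2-y).$$
On $\mathcal R$ we have $48\le H\le72$, $|V|\le5$, $6\le P\le C$ and $24\le Q\le C$. For large $k_0$ the steps of $y,w,z$ do not reach the bounds, and differentiation gives
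$$h_y=\frac{\zeta^pV}{L_y}=M\nu^{p/(p-2)}V,\qquad h_w=-\zeta^{p-1}P,\qquad h_z=-\frac{\zeta^{p-1}Q}{N}.\tag{10}$$
Moreover $0\le h_v\le1/16$, and $h_v>0$ only if $\kappa=1$ and $1/4<y<3/4$.

Thus a draw of $z$ multiplies $\zeta$ by $1-\nu Q$ and raises $\xi$ by an amount $\asymp\nu$. A draw of $w$ lowers $\xi$ by $\nu P/N$. Every draw changes $(y,\xi)$ by $o(1)$.

**Lemma 2.** *For large $N$ and $k_0$, every $x\in\mathcal R$ has $y\notin\mathcal C(x)$ and $z,v\in\mathcal C(x)$. Furthermore, $w\in\mathcal C(x)$ if $y\le\xi^2$, and $w\notin\mathcal C(x)$ if $y\ge\max\{3/4,\ \xi^2+0.02\}$.*

*Proof.* We have $\|h\|<1$, while $y$ is at distance at least one from its bounds. Also $v=0$ and $z\le\zeta\le|h_w|^\alpha$. This proves the first assertion.

The bound nearest to $w$ is zero, so $w\in\mathcal C(x)$ if and only if $\|h\|\ge w^{p-1}$. By (10),
$$|h_w|=w^{p-1}+\zeta^{p-1}(\xi^2-y),$$
which settles the case $y\le\xi^2$. In the other case $h_v=0$, and
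$$\|h\|\le w^{p-1}+\zeta^{p-1}\big(-0.02+C/N+o(1)\big)<w^{p-1}.\qquad\square$$

The mechanism is the following. While $w$ is declared active, $\xi$ rises slowly and $y$ follows the branch $y=-\sqrt{1-\xi}$ of the curve $V=0$. This branch ends at $\xi=1$. Then $y$ runs to the right until the identification function releases $w$, whereupon $\xi$ drops to about $-1$ and $y$ runs back. Both crossings of the strip $1/4<y<3/4$ are fast, so $v$ may never be drawn while its step is nonzero.

### 6.2 Time scales

We first study the *frozen process*, in which a draw of $v$ leaves the point unchanged, although $h_v$ still enters $\mathcal C(x)$. It agrees with Algorithm 1 until the first draw of $v$ with $h_v>0$.

The first cycle changes $(y,\xi)$ by $o(1)$ and has $h_v=0$, so we consider only later iterations. As long as the process has stayed in $\mathcal R$, we have $y\in\mathcal I$ and $z,v\in\mathcal J$. At iteration $k$, each index in $\mathcal I$ has probability at least $1/4$, and the indices in $\mathcal J$ have a common probability in $[k^{-a}/8,\ k^{-a}]$. Since $(y,\xi)$ changes by $o(1)$ during a cycle, Lemma 2 gives, in terms of the current point,
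$$y\le\xi^2-0.01\ \Rightarrow\ w\in\mathcal J,\qquad y\ge\max\{0.8,\ \xi^2+0.03\}\ \Rightarrow\ w\in\mathcal I.\tag{11}$$

Apply Lemma 1 with $\Lambda=\log k_0$ to four sequences: the draws of $y$, of $z$, of $w$ while in $\mathcal I$, and of $w$ while in $\mathcal J$. Let $\mathcal G$ be the event that all its bounds hold. Its probability is at least $1-8/k_0$. With $t_k=k+k_0$, the error terms in that lemma are at most $4\log t_\ell$.

**Lemma 3.** *Let $N$, $M$ and $k_0$ be large. Suppose that $\mathcal G$ holds and that $x^j\in\mathcal R$ for all $j<\ell$. For $k<\ell$ after the first cycle, the following hold.*

(a) *$\nu_k\asymp t_k^{a-1}$.*

(b) *If $w\in\mathcal J$ throughout $[k,\ell)$, then $\xi_\ell\ge\xi_k-o(1)$ and $t_\ell\le Ct_k$.*

(c) *If $V\ge0.01$ throughout $[k,\ell)$, or $V\le-0.01$ throughout, then $\ell-k\le Ct_k^b/M$ and $\xi_\ell\le\xi_k+0.01$.*

(d) *If $w\in\mathcal I$ throughout $[k,\ell)$, then $\ell-k\le t_k$, $|y_\ell-y_k|=o(1)$ and $\xi_\ell\le\xi_k+o(1)$.*

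*Proof.* (a) A draw of $z$ increases $1/\nu$ by $(p-2)Q(1+o(1))\asymp1$, and no other draw changes it. On $\mathcal G$, the number of draws of $z$ before $k$ lies between $ck^{1-a}$ and $Ck^{1-a}$, up to an error $o(1)t_k^{1-a}$. Hence $1/\nu_k\asymp k_0^{1-a}+k^{1-a}\asymp t_k^{1-a}$.

We record a consequence. Since $\sum_{j=k}^{\ell-1}j^{-a}\le(\ell-k)^{1-a}/(1-a)$, whenever $\ell-k\le t_k$ the draws of $z$ in $[k,\ell)$ raise $\xi$ by at most
$$C\Big(\frac{\ell-k}{t_k}\Big)^{1-a}+o(1).\tag{12}$$

(b) Split $[k,\ell)$ into pieces on which $T\le t_j<2T$, where $T=2^mk_0$. On each piece, the conditional probabilities of $z$ and of $w$ have the same sum $\Pi$. For large $N$, the change of $\xi$ on the piece is at least
$$T^{a-1}\Big(c\,\Pi-\frac CN\,\Pi-C\log T\Big)\ge T^{a-1}\Big(\frac c2\,\Pi-C\log T\Big).$$
The terms $T^{a-1}\log T$ sum to $o(1)$ over all $m\ge0$, which gives the first assertion. A complete piece has $\Pi\ge cT^{1-a}$ and thus contributes at least a positive constant. As $\xi$ is bounded, the number of complete pieces is bounded, which gives the second.

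(c) Let $\ell'=\min\{\ell,k+t_k\}$. In $[k,\ell')$ there are at least $(\ell'-k)/8-C\log t_k$ draws of $y$. By (a) and (10), each moves $y$ by at least $cMt_k^{-b}$, always in the same direction. As $y$ is bounded, $\ell'-k\le Ct_k^b/M$ for large $k_0$. Since $b\le1$, this is less than $t_k$ for large $M$, so $\ell'=\ell$. By (12), $\xi$ rises by at most $CM^{a-1}+o(1)\le0.01$.

(d) Fix $\beta$ with $1-a<\beta<b$. Over at most $\lceil t_k^\beta\rceil$ iterations, the draws of $z$ raise $\xi$ by $o(1)$, by (12). If the interval contained that many iterations, the draws of $w$ among them would lower $\xi$ by at least $ct_k^{\beta+a-1}/N$. This is impossible for large $k_0$. Hence $\ell-k\le t_k^\beta$, and $y$ moves by at most $CMt_k^{\beta-b}=o(1)$. □

### 6.3 The oscillation

**Lemma 4.** *On $\mathcal G$, the frozen process stays in $\mathcal R$, and*
$$-1.51\le y\le1.11,\qquad-1.11\le\xi\le1.03.$$

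*Proof.* We prove the bounds up to and including a first exit from $\mathcal R$, which shows that no exit occurs. Each bound is obtained by considering the interval since the last crossing of a level, and a crossing overshoots by $o(1)$.

While $\xi\ge1.01$ we have $V\ge0.01$, so Lemma 3(c) gives $\xi\le1.03$. Then $y\ge1.1$ implies $w\in\mathcal I$ by (11), so Lemma 3(d) gives $y\le1.11$. Next, $\xi\le-1.1$ implies $w\in\mathcal J$, so Lemma 3(b) gives $\xi\ge-1.11$. Finally, $y\le-1.5$ implies $V>0$, so $y\ge-1.51$. □

**Lemma 5.** *On $\mathcal G$, the frozen process has $y_k\le-0.5$ infinitely often and $y_k\ge0.9$ infinitely often. If $b<a$, then also*
$$\sum_{k:\ 1/4<y_k<3/4}k^{-a}\le Ck_0^{b-a}.\tag{13}$$

*Proof.* Suppose that $y\le-0.5$ and $\xi\le-0.7$, as holds after the first cycle. We show that this condition recurs after four phases, which together form a *lap*.

*Phase 1 lasts until $y\ge0.9$.* While $y<-0.1$, (11) gives $w\in\mathcal J$. The step that first brings $y$ to $-0.1$ or above has $V>0$, so at that moment $\xi\ge0.99-o(1)$. The conditions $\xi\ge0.98$ and $y<0.9$ also imply $w\in\mathcal J$. By induction and Lemma 3(b), $\xi\ge0.98$ and $w\in\mathcal J$ hold for the rest of the phase. The phase is finite by Lemma 3(b).

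*Phase 2 lasts until $\xi\le0.8$.* The conditions $\xi>0.8$ and $y\ge0.9$ give $V>0.6$. Hence $y$ does not decrease, and the phase is finite by Lemma 3(c).

*Phase 3 lasts until $\xi\le-0.8$.* The conditions $|\xi|\le0.85$ and $y\ge0.85$ hold initially and imply $w\in\mathcal I$. By induction and Lemma 3(d), they persist throughout the phase, which is finite.

*Phase 4 lasts until $y\le-0.5$.* The conditions $\xi\le-0.7$ and $|y|\le1.11$ give $V<-0.4$. By induction and Lemma 3(c), $\xi\le-0.79$ throughout, $y$ does not increase, and the phase is finite. This completes the lap.

The strip $1/4<y<3/4$ is visited only in Phases 1 and 4. In Phase 1, $y>1/4$ implies $V\ge-0.02+1/16>0.01$. Each lap therefore spends exactly two intervals of iterations in the strip. By Lemma 3(c), such an interval starting at $k$ has length at most $Ct_k^b$.

If a lap starts at $s$ and first enters the strip at $k$, then $\xi_k-\xi_s>1$. By (12), $k-s\ge ct_s$. Thus $k\asymp t_k$ during every visit, and the $m$-th lap starts with $t_s\ge(1+c)^{m-1}k_0$. For $b<a$, the sum in (13) is consequently at most
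$$C\sum_{m\ge0}\big((1+c)^mk_0\big)^{b-a}\le Ck_0^{b-a}.\qquad\square$$

**Theorem 2.** *Let $\alpha\in(0,1)$ be rational, $2\alpha/(1+\alpha)\le a<1$, $\bar c\ge1$ and $\varepsilon>0$. There is a problem satisfying Assumption 1, on a compact box in $\mathbb R^4$, with $\psi=0$ and $f$ semialgebraic of class $C^2$, that has the following property. From a suitable starting point, Algorithm 1 with the full rule and $\delta_k=\lceil k^a\rceil$ satisfies, with probability at least $1-\varepsilon$:*

(i) *$\inf_kk^b\,(F(x^k)-F_\infty)>0$;*

(ii) *the sequence $\{x^k\}$ does not converge;*

(iii) *if $a>(1+\alpha)/2$, it has a nonstationary accumulation point.*

*If $1/\alpha$ is an integer, $f$ can be taken to be a polynomial.*

*Proof.* Take (9), with $k_0$ so large that $\mathcal G$ has probability at least $1-\varepsilon/2$. If $\kappa=0$, the frozen process is Algorithm 1.

If $\kappa=1$, then $b<a$ by (6). In the frozen process, let $X_k$ indicate a draw of $v$ with $h_v>0$, and let $\pi_k$ be its conditional mean. For large $k_0$, (13) gives $\sum_k\pi_k\le\varepsilon/2$ on $\mathcal G$. Since $\pi_1,\dots,\pi_k$ are known before the $k$-th draw,
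$$\mathbb E\sum_kX_k\mathbf 1_{\{\pi_1+\dots+\pi_k\le\varepsilon/2\}}=\mathbb E\sum_k\pi_k\mathbf 1_{\{\pi_1+\dots+\pi_k\le\varepsilon/2\}}\le\frac\varepsilon2.$$
Hence, with probability at least $1-\varepsilon$, the event $\mathcal G$ holds and the two processes agree forever.

On that event, Lemmas 3(a) and 4 show that $w_k,z_k\to0$. Thus $F_\infty=0$, and $F(x^k)\ge48\zeta_k^p\ge cN^{-p/(p-2)}t_k^{-b}$, which gives (i). Lemma 5 gives (ii). The steps of $y$ tend to zero and $y$ crosses $1/2$ infinitely often, so $(1/2,0,0,0)$ is an accumulation point. If $\kappa=1$, then $\partial f/\partial v=-1/16$ there while $v$ is at its lower bound, which gives (iii). □

**Remark 3.** The constants $L_i$ in the example are valid but not minimal. They can be made minimal if $f$ need not be a polynomial. Add to (9) nonnegative multiples of $(y-2)_+^3$, $(w-\rho/2)_+^3$, $(\zeta-\rho/2)_+^3$ and $(v-\rho/2)_+^3$. By continuity, the multiples can be chosen so that $\max_{\mathcal X}|\partial_i^2f|=L_i$ for each $i$. Nothing changes on $\mathcal R$.

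Combining Theorems 1 and 2 gives the exact ranges.

**Corollary 1.** *Fix a rational $\alpha\in(0,1)$ and $a\ge0$. Consider all problems satisfying Assumption 1 and all instances of Algorithm 1 with $\delta_k=O(k^a)$.*

(i) *The iterates converge almost surely in all these cases if and only if $a<2\alpha/(1+\alpha)$.*

(ii) *All accumulation points are almost surely stationary in all these cases if and only if $a\le(1+\alpha)/2$.*

*Both equivalences remain true if only the full rule is allowed.*

The last result concerns the general method of [12, Theorem 1], whose selection rule is arbitrary.

**Corollary 2.** *Consider the steps (2) with any selection rule that gives each coordinate a conditional probability of at least a positive constant times $k^{-a}$. Under Assumption 1, all accumulation points are almost surely stationary if $0\le a\le1/2$. For every $a>1/2$, this fails for some such rule and some polynomial on a compact box in $\mathbb R^4$. For every $a>0$, almost sure convergence of the iterates fails for some such rule and polynomial.*

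*Proof.* Either alternative of Proposition 1 gives $D(x)\ge r^2$ for small $r$. Repeat the proof of Theorem 1 with this inequality, treating every iteration as a cycle start of type 2. It gives $r_k=O(k^{a-1})$. For $a\le1/2$ this is $O(k^{-a})$, and stationarity follows as before.

For the negative statements we may assume $a<1$. Apply Theorem 2 with $\alpha=1/q$, where the integer $q$ is so large that $(1+\alpha)/2<a$, or respectively $2\alpha/(1+\alpha)\le a$. All probabilities in that theorem are at least $k^{-a}/8$. □

## 7 Final remarks

Under Assumption 1, the constant lower bound on the probabilities in [12] can be relaxed to order $k^{-1/2}$ for an arbitrary selection rule. When the identification function decides which variables are neglected, it can be relaxed to order $k^{-(1+\alpha)/2}$. Both exponents are optimal. So is the rate $k^{-b}$ of Theorem 1 when $b\le1$. The parameter $\alpha$ thus has an exact role even on degenerate problems, where $\mathcal C(x^k)$ may never settle.

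The results also separate the two variants of [12]. The examples apply to `BCDM+IF`, whereas `BCDM+ST` tolerates any preference factor, by Remark 2.

All our guarantees are asymptotic, with constants that depend on the problem and on the run. The examples are nonconvex and give no lower bound for Lasso or logistic regression. We have not determined whether polynomial examples attain the thresholds when $1/\alpha$ is not an integer. Nor have we determined the thresholds for regularizers that are not piecewise linear, for which the proof of (5) does not apply.
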